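\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\TPTL}{\textsf{TPTL}}
\newcommand{\TPTLP}{\textsf{TPTL+P}}
\newcommand{\TPTLbP}{\textsf{TPTL$_{\mathsf b}$+P}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\F}{\mathsf F}
\newcommand{\G}{\mathsf G}
\newcommand{\Once}{\mathsf P}
\newcommand{\U}{\mathbin{\mathsf U}}
\newcommand{\Si}{\mathbin{\mathsf S}}
\newcommand{\hX}{\widehat{\mathsf X}}
\newcommand{\hY}{\widehat{\mathsf Y}}
\newcommand{\Rule}[1]{\textsc{#1}}
\newcommand{\Tab}{\mathcal T}
\DeclareMathOperator{\fv}{fv}
\DeclareMathOperator{\scope}{sc}
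\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\age}{age}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\fwd}{fwd}
\DeclareMathOperator{\bwd}{bwd}
\DeclareMathOperator{\Deep}{Deep}

\title{A One-Pass and Tree-Shaped Tableau System\\ for Full TPTL+Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sound, complete, and terminating one-pass and tree-shaped tableau
system for Timed Propositional Temporal Logic with unrestricted past operators
(\TPTLP) over discrete time. This solves a problem left open by Geatti,
Gigante, Montanari, and Reynolds, whose systems cover the future fragment
\TPTL{} and the bounded fragment \TPTLbP. Their method needs a temporal shift
operator, and we show that none exists for the full logic. We replace it by
finitely many names for the past and future values of the variables.
Satisfiability for \TPTLP{} is non-elementary, but the number of names needed
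is controlled by a syntactic parameter, the \emph{rank}. For every fixed
$k\ge1$, the tableau yields a $k$-\EXPSPACE{} procedure for formulae of rank at
most $k$, with constants in binary, and we prove a matching lower bound. Rank
one already includes \TPTL, \TPTLbP, \TPTL{} extended with bounded past
operators, and all formulae whose until and since subformulae have at most one
free variable.
\end{abstract}

\section{Introduction}

A one-pass and tree-shaped tableau accepts or rejects each branch by looking at
that branch alone. Reynolds~\cite{Reynolds16} gave such a system for Linear
Temporal Logic (\LTL), based on a \Rule{Loop} rule that recognises periodic
models and a \Rule{Prune} rule that stops useless repetitions. The system was
later extended to past operators~\cite{GMR17}, and it underlies a SAT-based
satisfiability checker~\cite{GGMV24}.

Timed Propositional Temporal Logic (\TPTL) adds to \LTL{} a freeze quantifier,
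which stores the current time in a variable. Over discrete time, its
satisfiability problem is \EXPSPACE-complete. With past operators (\TPTLP), the
problem is decidable but non-elementary~\cite{AH93,AH94}. Della Monica et
al.~\cite{DGMSS17} recovered \EXPSPACE-completeness in the logic \TPTLbP, where
every temporal operator applied to an open formula carries a time bound.
Geatti, Gigante, Montanari, and Reynolds~\cite{GGMR18,GGMR21} then gave
one-pass and tree-shaped tableaux for \TPTL{} and \TPTLbP. They left two
questions open~\cite{GGMR18}: whether their main tool, the \emph{temporal shift
operator}, exists for full \TPTLP, and whether a tableau of this kind can
handle the full logic.

The closest complexity results for unrestricted past concern untimed hybrid
logics, whose binders store positions. There, the one-variable fragment is
\EXPSPACE-complete~\cite{SW07,BL10}, and Bozzelli and Lanotte~\cite{BL10}
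showed that the space needed is a tower of exponentials whose height is the
nesting depth of the binders. That measure does not explain the complexity of
\TPTL{} or \TPTLbP, where binders can be nested at no cost. Over dense time,
decidable fragments have been obtained by restricting the shape of the timing
constraints~\cite{KMMP21,KMMP23}. Here time is discrete and the constraints are
unrestricted.

We answer both questions of~\cite{GGMR18}, and we determine the cost of the
resulting method. We show that (i)~no temporal shift operator exists for
\TPTLP, and that (ii)~the full logic nevertheless has a sound, complete, and
terminating one-pass and tree-shaped tableau. We define the \emph{rank} of a
formula and prove that (iii)~for fixed $k$, the existence of an accepted branch
for a formula of rank at most $k$ can be decided in $k$-\EXPSPACE, and that
(iv)~satisfiability for these formulae is $k$-\EXPSPACE-hard. The rank is at
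most the nesting depth of the freeze quantifiers, and at most one more than the
number of alternations between future and past, but it can be arbitrarily
smaller than both. In particular, the formulae of rank one form an
\EXPSPACE-complete fragment that includes both logics of~\cite{GGMR18} and also
admits unbounded past operators on open formulae.

The main idea is to attach to each formula a finite description of its
environment. Variables frozen in the past are described by a name that is
updated forwards. Variables frozen in the future, which the past operators
force us to consider, are described by a name that is updated backwards. This
arrangement is modelled on Sch\"utzenberger's bimachines~\cite{Sch61}, and in
the completeness proof the names are Myhill--Nerode classes relative to one
model. Eventualities are tracked by letting names only decrease, as in
Piterman's determinisation construction~\cite{Pit07}. Most of the work lies in
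bounding the number of names.

Section~\ref{sec:logic} presents the logic and the rank, and
Section~\ref{sec:tableau} the tableau. Section~\ref{sec:proofs} proves
soundness and completeness, Section~\ref{sec:complexity} proves the complexity
bounds, and Section~\ref{sec:conclusions} concludes.

\section{Timed Propositional Temporal Logic with Past}\label{sec:logic}

The formulae of \TPTLP{} are generated by the grammar
\begin{align*}
\phi := p &\mid \neg\phi \mid \phi\land\phi \mid x.\phi
 \mid x\le y+c \mid x\le c \mid x\equiv_m y+c\\
 &\mid \X\phi \mid \phi\U\phi \mid \Y\phi \mid \phi\Si\phi,
\end{align*}
where $p$ is a proposition letter, $x,y$ are variables, and $c\in\mathbb Z$ and
$m\ge1$ are written in binary. The three kinds of comparison are called
\emph{constraints}. We use the usual abbreviations, including
$\F\phi=\top\U\phi$, $\G\phi=\neg\F\neg\phi$, and $\Once\phi=\top\Si\phi$. The
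release and triggered operators abbreviate the duals of $\U$ and $\Si$.

A \emph{timed state sequence} $\rho=(\sigma,\tau)$ consists of sets of letters
$\sigma_0,\sigma_1,\ldots$ and of a non-decreasing, unbounded sequence of
\emph{timestamps} $\tau_0,\tau_1,\ldots\in\mathbb N$. A formula is evaluated at
a position $i$ under an \emph{environment} $\xi$, which gives values to its
free variables. A letter $p$ holds if $p\in\sigma_i$, constraints are evaluated
on $\xi$, and Boolean connectives are as usual. Moreover:
\begin{enumerate}
\item $x.\psi$ holds at $i$ under $\xi$ if $\psi$ holds at $i$ under
$\xi[x\leftarrow\tau_i]$;
\item $\X\psi$ holds at $i$ if $\psi$ holds at $i+1$, and $\Y\psi$ holds at $i$
if $i>0$ and $\psi$ holds at $i-1$;
\item $\psi_1\U\psi_2$ holds at $i$ if $\psi_2$ holds at some $j\ge i$ and
$\psi_1$ holds throughout $[i,j)$;
\item $\psi_1\Si\psi_2$ holds at $i$ if $\psi_2$ holds at some $j\le i$ and
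$\psi_1$ holds throughout $(j,i]$.
\end{enumerate}
In the last two clauses, $j$ is called a \emph{witness}. A \emph{model} of a
closed formula is a sequence in which it holds at position $0$. All the
environments we consider take their values among the timestamps of $\rho$.

Variables are renamed so that each is quantified once, and \emph{subformula}
always means an occurrence. We write $\fv(\psi)$ for the set of free variables
of $\psi$. The \emph{scope} $\scope(\psi)$ is the set of variables whose
quantifier lies strictly above $\psi$ in the syntax tree. An \emph{until} (a
\emph{since}) is a subformula with main operator $\U$ (with main operator
$\Si$).

\TPTL{} is the fragment without $\Y$ and $\Si$. The bounded until and since of
\TPTLbP, with bound $c\in\mathbb N$, are the formulae
\begin{equation}\label{eq:guard}
x.\bigl(\psi_1\U y.(y\le x+c\land\psi_2)\bigr)
\qquad\text{and}\qquad
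x.\bigl(\psi_1\Si y.(x\le y+c\land\psi_2)\bigr).
\end{equation}
Its other bounded operators are duals of these or are definable from $\X$ and
$\Y$, and its unbounded operators apply only to closed formulae. In this way we
regard \TPTLbP{} as a fragment of \TPTLP.

\begin{definition}[Rank]\label{def:rank}
Each until or since $\psi$ of a closed formula $\phi$ has the first of the
following \emph{kinds} that applies to it:
\begin{enumerate}
\item \emph{guarded}, if it occurs as displayed in~\eqref{eq:guard};
\item \emph{monodic}, if it has at most one free variable;
\item \emph{one-sided}, if for no $x\in\fv(\psi)$ does an unguarded until or
since of the direction opposite to that of $\psi$ lie on the path between the
quantifier of $x$ and $\psi$;
\item \emph{critical}, otherwise.
\end{enumerate}
A \emph{chain} is a sequence $\psi_1,\ldots,\psi_h$ of critical subformulae in
which each $\psi_{s+1}$ is a subformula of $\psi_s$ of the opposite direction,
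and has both a free variable that is free in $\psi_s$ and a free variable that
is quantified inside $\psi_s$. The \emph{height} of a critical subformula is
the greatest length of a chain starting with it. The \emph{rank} of $\phi$ is
one plus the greatest height, or $1$ if nothing is critical.
\end{definition}

The term \emph{monodic} comes from first-order temporal logic~\cite{HWZ00}. The
rank is computable in polynomial time, as a longest path in an acyclic graph.
We compare it with two simpler measures. The \emph{freeze depth} of $\phi$ is
the least $k\ge1$ such that every until and since has at most $k$ quantifiers
above it. The \emph{alternation depth} is the least $k\ge1$ such that, along
every path of the syntax tree, the unguarded untils and sinces change direction
at most $k-1$ times.

\begin{proposition}\label{prop:rank}
The rank is at most the freeze depth and at most the alternation depth. It is
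$1$ for formulae of \TPTL, also when extended with $\Y$ and guarded since, for
formulae of \TPTLbP, and for formulae whose untils and sinces have at most one
free variable.
\end{proposition}
\begin{proof}
Let $\psi_1,\ldots,\psi_h$ be a chain. There are at least two quantifiers above
$\psi_1$, and one more between any two consecutive members, so the freeze depth
is at least $h+1$. Since $\psi_1$ is not one-sided, an unguarded operator of
the opposite direction lies above it, so the alternation depth is at least
$h+1$. The fragments listed have no critical subformulae.
\end{proof}

For example, $\G x.\bigl(p\to\F(q\land(\neg r\Si y.(y=x+5)))\bigr)$ has rank
one, but is a formula of neither \TPTL{} nor \TPTLbP. Nesting monodic operators
gives formulae of rank one with arbitrarily large freeze and alternation depth.

\section{The tableau system for \TPTLP}\label{sec:tableau}

The systems of~\cite{GGMR18} rely on a temporal shift operator, which maps a
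closed formula $x.\psi$ and an integer $\delta$ to a formula $x.\psi^\delta$.
Its definition requires that $x.\psi^\delta$ holds at $i$ exactly when $\psi$
holds at $i$ with $x=\tau_i-\delta$, and that the formulae $x.\psi^\delta$
coincide for all sufficiently large $\delta$.

\begin{proposition}
There is no temporal shift operator for \TPTLP.
\end{proposition}
\begin{proof}
Let $\psi=\Once y.(p\land y=x)$, let $\tau_i=i$, and let $p$ hold only at
position $1$. For every $\delta\ge0$, the formula $x.\psi^\delta$ must be true
at position $\delta+1$, and $x.\psi^{\delta+1}$ must be false there.
\end{proof}

We therefore need different building blocks. We describe these first, and then
give the rules.

\subsection{Anchors and profiles}

We begin with a normal form that makes the limited reach of guarded and
one-sided operators hold under every environment. Let $\phi_0$ be a closed
formula of size $n_0$, and let $C$ be the greatest absolute value of a constant
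$c$ in it, or $0$ if there is none. Given $\rho$, define
\begin{align*}
f(j)&=\text{the least position with timestamp greater than }\tau_j+C,\\
g(j)&=\text{the greatest position with timestamp less than }\tau_j-C,
\text{ or $0$ if there is none}.
\end{align*}
Both functions are monotone, $f(j)\ge j+1$, and $g(j)\le\max(j-1,0)$. Using
fresh variables, put
\[
\Diamond^+\theta=u.\bigl(\top\U v.(v\le u+C\land\X\theta)\bigr),\qquad
\Diamond^-\theta=u.\bigl(\top\Si v.(u\le v+C\land\neg\Y\neg\theta)\bigr).
\]
To \emph{anchor} $\psi_1\circ\psi_2$ with $\theta$ is to replace it by
$(\theta\land\psi_1)\circ(\theta\land\psi_2)$. The \emph{anchored form} $\phi$
of $\phi_0$ is obtained in two rounds.
\begin{enumerate}
\item Anchor each one-sided until $\psi$ with
$(\Diamond^+)^{n_0}z.\bigwedge_{x\in\fv(\psi)}x\le z$, and each one-sided since
$\psi$ with $(\Diamond^-)^{n_0}z.\bigwedge_{x\in\fv(\psi)}z\le x$.
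\item Anchor each guarded until with $z.(x\le z)$ and each guarded since with
$z.(z\le x)$, where $x$ is as in~\eqref{eq:guard}. This includes the operators
added in the first round.
\end{enumerate}
In $\phi$, the old operators keep their kinds by convention, and the new ones
count as guarded. The old subformulae keep their free variables, so chains and
rank are unchanged. The size $n\ge n_0$ of $\phi$ is polynomial in $n_0$.

\begin{lemma}\label{lem:anchor}
The formulae $\phi_0$ and $\phi$ have the same models. Moreover, the following
hold in $\phi$ under every environment $\xi$.
\begin{enumerate}
\item[(a)] Every witness for a guarded until at $j$ is at most $f(j)$, and
every witness for a guarded since at $j$ is at least $g(j)$.
\item[(b)] If a one-sided until holds at $j$, then $\xi(x)\le\tau_{f^n(j)}$ for
all its free variables $x$. If a one-sided since holds at $j$, then
$\xi(x)\ge\tau_{g^n(j)}$ for all its free variables $x$.
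\end{enumerate}
\end{lemma}
\begin{proof}
If the set of positions satisfying $\theta$ is upward closed, then
$\Diamond^+\theta$ holds at $j$ iff $\theta$ holds at $f(j)$. If the set is
downward closed and contains $0$, then $\Diamond^-\theta$ holds at $j$ iff
$\theta$ holds at $g(j)$. In both cases the new formula inherits the closure
property. So the anchors of the first round say that
$\xi(x)\le\tau_{f^{n_0}(j)}$, respectively $\xi(x)\ge\tau_{g^{n_0}(j)}$, for
all $x\in\fv(\psi)$. Once true, any anchor stays true in the direction of its
operator. Anchoring with $\theta$ is thus equivalent to conjoining $\theta$,
which gives~(b). For~(a), a witness $j'$ of a guarded until at $j$ satisfies
$\tau_{j'}\le\xi(x)+c\le\tau_j+C$, and the case of since is symmetric.

The second round preserves equivalence, because its anchors hold where $x$ is
frozen. For the first round, evaluate $\phi_0$ from the top down, starting at
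position $0$. A guarded operator evaluated at $j$ needs its operands only at
positions $j'$ with $|\tau_{j'}-\tau_j|\le C$. Hence each step from a formula
at $j$ to an operand at $j'$ satisfies $j\le f(j')$, unless the formula is an
unguarded since. Suppose that a one-sided until is reached at $j$, and that its
free variable $x$ was frozen at $j_0$. No step in between is exceptional, so
$j_0\le f^{n_0}(j)$, and the anchor is true. The same argument with
$j\ge g(j')$ applies to a one-sided since. By induction on subformulae, the old
and the new formulae agree wherever the evaluation reaches them.
\end{proof}

From now on $\phi$ is in anchored form, $V$ is its set of variables, and $M$ is
the least common multiple of its moduli, or $1$ if there are none. For
$t\in\mathbb N$, let $[t]=t$ if $t\le C$, and otherwise let $[t]$ be the number
in $(C,C+M]$ congruent to $t$ modulo $M$. Then $[s+t]=[[s]+[t]]$. The truth of
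a binary constraint depends only on the order of its two values and on $[d]$,
where $d$ is their distance. The truth of $x\le c$ depends only on $[\xi(x)]$.

A \emph{placement} is a partial map $\alpha$ from $V$ to positions. It is used
as the environment $x\mapsto\tau_{\alpha(x)}$. For $Q\subseteq V$, we write
$Q@i$ for the placement that sends all of $Q$ to $i$.

\begin{definition}[Profile]
A \emph{profile} is a triple $\pi=(t,\age,T)$, where $0\le t\le C+M$, $\age$ is
a partial map from $V$ to $\{0,\ldots,C+M\}$, and $T$ is a set of constraints
of $\phi$ with all their variables in $\dom\pi:=\dom\age$. For a placement
$\alpha$ into $[0,i)$, the profile $\pi_i(\alpha)$ has $t=[\tau_i]$ and
$\age(x)=[\tau_i-\tau_{\alpha(x)}]$, and $T$ consists of the constraints over
$\dom\alpha$ that are true under $\alpha$.
\end{definition}

Let $Q$ be disjoint from $\dom\pi$. The pair $(\pi,Q)$ \emph{decides} every
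constraint over $\dom\pi\cup Q$, as follows. A constraint over $\dom\pi$ is
decided true iff it belongs to $T$. Any other is evaluated by giving the value
$t$ to each $x\in Q$ and the value $t-\age(x)$ to each $x\in\dom\pi$. For
$0\le\delta\le C+M$, let $\nxt(\pi,Q,\delta)=([t+\delta],\age',T')$, where
$\age'(x)=[\age(x)+\delta]$ on $\dom\pi$, $\age'(x)=\delta$ on $Q$, and $T'$ is
the set of constraints decided true. By the properties of $[\cdot]$, the pair
$(\pi_i(\alpha),Q)$ gives each constraint it decides its actual value under
$\alpha\cup Q@i$, and
\begin{equation}\label{eq:next}
\pi_{i+1}(\alpha\cup Q@i)=\nxt\bigl(\pi_i(\alpha),Q,[\tau_{i+1}-\tau_i]\bigr).
\end{equation}

\subsection{The rules}

The tableau $\Tab_N(\phi)$ depends on a bound $N$ on the number of names. It
will be sound for every $N$, and complete for $N\ge N_\phi$. For $\phi$ of rank
$k$, this threshold is defined by
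\begin{equation}\label{eq:N}
K=\bigl(8n(C+M+1)\bigr)^{n+1},\quad E_0=K^n,\quad E_{h+1}=2^{nKE_h},\quad
N_\phi=K^2E_{k-1}^{\,n}.
\end{equation}
Note that there are at most $K$ profiles.

\begin{definition}[Frames and moves]
A \emph{frame} consists of \emph{past names} $a$, each with a profile $\pi^a$,
and \emph{future names} $b$, each with a domain $D^b\subseteq V$. The names of
each sort form a non-empty initial segment of $\{0,\ldots,N-1\}$, and
$D^0=\emptyset$. A \emph{context} is a triple $e=(a,Q,b)$ such that
$\dom\pi^a$, $Q$, and $D^b$ are disjoint subsets of $V$. Their union is
$\dom e$.

A \emph{move} from a frame to another, whose data we mark with primes, is a
triple $(\delta,\fwd,\bwd)$ with $0\le\delta\le C+M$ such that:
\begin{enumerate}
\item $\fwd$ maps each pair $(a,Q)$ with $Q\subseteq V\setminus\dom\pi^a$ to a
new past name with profile $\nxt(\pi^a,Q,\delta)$, and $\fwd(a,\emptyset)\le a$;
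\item $\bwd$ maps each pair $(Q',b')$ with $Q'\subseteq V\setminus D'^{\,b'}$
to an old future name with domain $Q'\cup D'^{\,b'}$, and $\bwd(\emptyset,0)=0$.
\end{enumerate}
The move \emph{links} an old context $(a,Q,b)$ to a new context $(a',Q',b')$ if
$a'=\fwd(a,Q)$ and $b=\bwd(Q',b')$. Linked contexts have the same domain.
\end{definition}

In a context $(a,Q,b)$, the set $Q$ holds the variables frozen at the current
position, while $a$ and $b$ describe those frozen earlier and later.

The \emph{closure} of $\phi$ consists of its subformulae, a new symbol
$\hX\psi$ for each until $\psi$, and a new symbol $\hY\psi$ for each since
$\psi$. The new symbols have the scope of $\psi$, and record that $\psi$ has
been deferred to the adjacent position. We call $\X\chi$ and $\hX\chi$
\emph{tomorrow formulae}, and $\Y\chi$ and $\hY\chi$ \emph{yesterday formulae},
with \emph{operand} $\chi$. An \emph{assertion} has the form $e:+\psi$ or
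$e:-\psi$, where $\psi$ is in the closure and $\dom e=\scope(\psi)$. The sign
says whether $\psi$ is claimed true or false. The \emph{label} of a node other
than the root consists of a frame and a set $\Gamma$ of assertions over it.

The construction of a state begins with the following rules.
\begin{description}
\item[\Rule{Start}] The root has a child for every frame with a single past
name, whose profile has the form $(t,\emptyset,\emptyset)$. The child has
$\Gamma=\{(0,\emptyset,0):+\phi\}$.
\item[\Rule{Forecast}] A node created by \Rule{Start} or \Rule{Step} has a
child for every set of assertions about operands of yesterday formulae of the
closure. The child adds that set to $\Gamma$.
\end{description}
Guessing in advance what the next state will request follows later versions of
the tableau for \LTL{} with past~\cite{GGMR21}.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
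$\psi$ & alternatives for $e:+\psi$ & alternatives for $e:-\psi$\\
\midrule
$\neg\psi_1$ & $\{-\psi_1\}$ & $\{+\psi_1\}$\\
$\psi_1\land\psi_2$ & $\{+\psi_1,+\psi_2\}$ & $\{-\psi_1\}\mid\{-\psi_2\}$\\
$\psi_1\U\psi_2$ & $\{+\psi_2\}\mid\{+\psi_1,+\hX\psi\}$
 & $\{-\psi_2,-\psi_1\}\mid\{-\psi_2,-\hX\psi\}$\\
$\psi_1\Si\psi_2$ & $\{+\psi_2\}\mid\{+\psi_1,+\hY\psi\}$
 & $\{-\psi_2,-\psi_1\}\mid\{-\psi_2,-\hY\psi\}$\\
$x.\psi_1$ & $\{(a,Q\cup\{x\},b):+\psi_1\}$ & $\{(a,Q\cup\{x\},b):-\psi_1\}$\\
\bottomrule
\end{tabular}
\caption{Expansion rules for $e=(a,Q,b)$. Omitted contexts are equal to $e$.}
\label{tab:rules}
\end{table}

After \Rule{Forecast}, the \emph{expansion rules} of Table~\ref{tab:rules} are
applied repeatedly. Take the first assertion of $\Gamma$, in some fixed order,
that has a rule none of whose alternatives is contained in $\Gamma$. For each
alternative, create a child that adds it to $\Gamma$. When there is no such
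assertion, the node is \emph{poised}. A poised node that is neither accepted
nor rejected by the termination rules below advances in time.
\begin{description}
\item[\Rule{Step}] The node has a child for every frame and every move to that
frame. The assertions of the child are obtained from the linked pairs $e,e'$.
For each tomorrow formula $\psi$ with operand $\chi$ and $e:\pm\psi\in\Gamma$,
the child has $e':\pm\chi$. For each constraint $\kappa$ with
$e:\pm\kappa\in\Gamma$, it has $e':\pm\kappa$. If there is no move, the branch
is rejected.
\end{description}

The \emph{eventualities} are the symbol $\mathit{progress}$ and the pairs
$(a,\psi)$, where $a<N$ and $\psi$ is an until. An application of \Rule{Step}
to a node with assertions $\Gamma$ \emph{fulfils} $\mathit{progress}$ if
$\delta>0$. It fulfils $(a,\psi)$ unless
\[
(a,\emptyset,0):+\hX\psi\in\Gamma\quad\text{and}\quad\fwd(a,\emptyset)=a.
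\]
The \emph{termination rules} are tried on a poised node $w$, with assertions
$\Gamma$, in the following order.
\begin{description}
\item[\Rule{Contradiction}] Reject if $\Gamma$ contains $e:+p$ and $e'\!:-p$
for some letter $p$ and any contexts $e,e'$.
\item[\Rule{Sync}] Reject if $(a,Q,b):\pm\kappa\in\Gamma$ and $(\pi^a,Q)$
decides the constraint $\kappa$ against that sign.
\item[\Rule{Yesterday}] If $w$ is the first poised node of its branch, reject
if $\Gamma$ asserts a yesterday formula positively. Otherwise, let $\Gamma_0$
be the assertions of the previous poised node. Reject if the last move links
some $e$ to some $e'$ such that $e':\pm\psi\in\Gamma$ and
$e:\pm\chi\notin\Gamma_0$, where $\psi$ is a yesterday formula with operand
$\chi$ and the two signs are equal.
\item[\Rule{Loop}] Accept if a poised proper ancestor $u$ of $w$ has the same
label and every eventuality is fulfilled between $u$ and $w$.
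\item[\Rule{Prune}] Reject if the branch has poised nodes $u<v<w$ with the same
label, and every eventuality fulfilled between $v$ and $w$ is also fulfilled
between $u$ and $v$.
\end{description}
We call the first three rules \emph{local}. The last two are Reynolds'
rules~\cite{Reynolds16}, applied to our eventualities. No rule inspects another
branch or changes an earlier node.

As an example, $\X x.\Y y.\neg(x\le y)$ says that $\tau_1>\tau_0$. In the first
state, \Rule{Forecast} can add $(0,\emptyset,b):+y.\neg(x\le y)$, where
$D^b=\{x\}$. This expands to $(0,\{y\},b):-(x\le y)$, which is not decided yet.
Take a move with $\bwd(\{x\},0)=b$, and let $a=\fwd(0,\{y\})$. The second state
contains $(0,\{x\},0):+\Y y.\neg(x\le y)$, which passes \Rule{Yesterday} thanks
to the forecast. It also contains $(a,\{x\},0):-(x\le y)$, which passes
\Rule{Sync} exactly when $\delta>0$.

\begin{theorem}[Termination]
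For every $N$, the tree $\Tab_N(\phi)$ is finite.
\end{theorem}
\begin{proof}
There are finitely many labels and moves, so the tree is finitely branching.
Expansions enlarge $\Gamma$, so an infinite branch would contain poised nodes
$v_0<v_1<\cdots$ with the same label. The sets of eventualities fulfilled
between $v_0$ and $v_r$ increase with $r$, and thus coincide for some $r\ge1$
and $r+1$. Then \Rule{Prune} applies to $v_0,v_r,v_{r+1}$, a contradiction.
K\"onig's lemma concludes the proof.
\end{proof}

\section{Soundness and Completeness}\label{sec:proofs}

Apart from \Rule{Loop} and \Rule{Prune}, what happens between a poised node and
the next depends only on the label of the former. Consider therefore the finite
graph whose vertices are labels, with an edge from $L$ to $L'$ for each move by
which \Rule{Step}, \Rule{Forecast}, and the expansions can lead from $L$ to a
poised node with label $L'$ that passes the local rules. A label is
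\emph{initial} if it labels the first poised node of some branch and that node
passes the local rules.

\begin{definition}[Pre-model]
A \emph{pre-model} is an infinite path of this graph, starting at an initial
label, along which every eventuality is fulfilled infinitely often. A
\emph{lasso} is a finite path $L_0,\ldots,L_m$, starting at an initial label,
such that for some $s<m$ we have $L_s=L_m$ and every eventuality is fulfilled
between $s$ and $m$.
\end{definition}

Since the graph is finite, a pre-model exists if and only if a lasso exists.

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If $\phi$ has a pre-model, then it is satisfiable.
\end{lemma}
\begin{proof}
Let $\Gamma_i$ be the assertions of the $i$-th label, and let
$(\delta_i,\fwd_i,\bwd_i)$ be the move that leaves it. Let $\sigma_i$ be the
set of letters asserted positively in $\Gamma_i$. Let $\tau_0$ be the number
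$t$ chosen by \Rule{Start}, and put $\tau_{i+1}=\tau_i+\delta_i$. The sequence
$\tau$ is unbounded because $\mathit{progress}$ is fulfilled infinitely often.

For a placement $\xi$, define $e_i(\xi)=(a_i,Q_i,b_i)$ by $Q_i=\xi^{-1}(i)$ and
\[
a_0=0,\qquad a_{i+1}=\fwd_i(a_i,Q_i),\qquad b_i=\bwd_i(Q_{i+1},b_{i+1}),
\]
with $b_i=0$ whenever $\xi$ has no value greater than $i$. This is consistent
because $\bwd_i(\emptyset,0)=0$. By~\eqref{eq:next}, the profile of $a_i$ is
$\pi_i(\alpha)$, where $\alpha$ is the part of $\xi$ with values below $i$. The
domain of $b_i$ is $\{x\mid\xi(x)>i\}$. So $e_i(\xi)$ is a context, and it is
linked to $e_{i+1}(\xi)$. Moreover, $a_i$ depends only on the part of $\xi$
below $i$, and $b_i$ only on the part above $i$. Hence, for $x\notin\dom\xi$,
\begin{equation}\label{eq:freeze}
e_i(\xi\cup\{x\}@i)=(a_i,Q_i\cup\{x\},b_i).
\end{equation}

We prove, by induction on the subformula $\psi$ and for all $i$ and $\xi$, that
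if $e_i(\xi):+\psi\in\Gamma_i$ then $\psi$ is true at $i$ under $\xi$, and if
$e_i(\xi):-\psi\in\Gamma_i$ then it is false.
\begin{enumerate}
\item Letters are handled by \Rule{Contradiction}, Boolean connectives by their
expansion rules, and quantifiers by their expansion rule and~\eqref{eq:freeze}.
\item An assertion about a constraint is copied by \Rule{Step} to $e_j(\xi)$
for all $j\ge i$. For large $j$, the constraint is decided with its value under
$\xi$. By \Rule{Sync}, this value agrees with the sign.
\item The cases $\X\psi_1$ and $\Y\psi_1$ follow from \Rule{Step} and
\Rule{Yesterday}. The case $\psi_1\Si\psi_2$ follows from its expansion rule
and \Rule{Yesterday}, by a further induction on $i$.
\item Let $\psi=\psi_1\U\psi_2$ be asserted negatively. Then $-\psi_2$ is
asserted along the contexts $e_j(\xi)$, $j\ge i$, either forever or up to and
including a position where $-\psi_1$ is asserted. So $\psi$ is false.
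\item Let $\psi=\psi_1\U\psi_2$ be asserted positively. If
$e_j(\xi):+\psi_2\in\Gamma_j$ for some $j\ge i$, the least such $j$ is a
witness. Otherwise $e_j(\xi):+\hX\psi\in\Gamma_j$ for all $j\ge i$. For large
$j$ we have $e_j(\xi)=(a_j,\emptyset,0)$ and
$a_{j+1}=\fwd_j(a_j,\emptyset)\le a_j$. So $a_j$ is eventually a constant $a$,
and from then on $(a,\psi)$ is never fulfilled, a contradiction.
\end{enumerate}
Applying this to $(0,\emptyset,0):+\phi\in\Gamma_0$ shows that $(\sigma,\tau)$
is a model.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
For every $N$, if $\Tab_N(\phi)$ has an accepted branch, then $\phi$ is
satisfiable.
\end{theorem}
\begin{proof}
The poised nodes of the branch form a lasso. Repeating its cycle gives a
pre-model, and Lemma~\ref{lem:sound} applies.
\end{proof}

\subsection{Completeness}

We first show that \Rule{Prune} does no harm. We then turn a model into a
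pre-model, and finally bound the number of names that this requires.

\begin{lemma}\label{lem:prune}
If there is a lasso, then $\Tab_N(\phi)$ has an accepted branch.
\end{lemma}
\begin{proof}
Take a lasso $L_0,\ldots,L_m$ of least length, with its cycle starting at $s$,
and follow it down the tree. The local rules never reject, and \Rule{Loop}
accepts at $m$ at the latest, unless \Rule{Prune} applies to some indices
$u<v<w<m$. We show that this would give a shorter lasso. If $s\le u$, delete
the edges between $v$ and $w$; what they fulfil is also fulfilled between $u$
and $v$. If $v\le s$, delete the edges between $u$ and $v$. If $u<s<v$, take
the edges from $0$ to $u$, then those from $v$ to $m$, and then those from $s$
to $v$. This rotates the cycle and gives a lasso of length $u+m-s<m$.
\end{proof}

Fix a timed state sequence $\rho$ for the rest of the section.

\begin{definition}[Width]
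Two placements $\alpha,\alpha'$ into $[0,i)$ are \emph{past-equivalent at $i$}
if $\pi_i(\alpha)=\pi_i(\alpha')$ and the following holds. For every subformula
$\psi$ with $\dom\alpha\subseteq\scope(\psi)$, every placement $\gamma$ of the
rest of $\scope(\psi)$ into $[i,\infty)$, and every $j\ge i$, the formula
$\psi$ has the same value at $j$ under $\alpha\cup\gamma$ and
$\alpha'\cup\gamma$.

Two placements into $(i,\infty)$ are \emph{future-equivalent at $i$} if they
have the same domain and satisfy the corresponding condition for all $\gamma$
into $[0,i]$ and all $j\le i$. The \emph{width} of $\rho$ is the supremum, over
all $i$, of the numbers of classes of these two equivalences.
\end{definition}

\begin{lemma}\label{lem:canonical}
If $\rho$ is a model of $\phi$ of width at most $N$, then $\phi$ has a
pre-model.
\end{lemma}
\begin{proof}
\emph{Frames and moves.} The names of the $i$-th frame are the past and future
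classes at $i$, with their profiles and domains. Writing
$\langle\cdot\rangle_i$ for a class at $i$, put $\delta_i=[\tau_{i+1}-\tau_i]$
and
\[
\fwd_i(\langle\alpha\rangle_i,Q)=\langle\alpha\cup Q@i\rangle_{i+1},\qquad
\bwd_i(Q',\langle\beta\rangle_{i+1})=\langle Q'@(i+1)\cup\beta\rangle_i .
\]
These maps are well defined, by~\eqref{eq:next} and because $Q@i$, respectively
$Q'@(i+1)$, can be absorbed into $\gamma$. Give the number $0$ to the future
class of the empty placement. At position $0$ there is a single past class.
Number the past classes at $i+1$ in order of first appearance in the list
$\fwd_i(0,\emptyset),\fwd_i(1,\emptyset),\ldots$, followed by the remaining
classes. Then $\fwd_i(a,\emptyset)\le a$, so we have defined moves.

A placement $\alpha\cup Q@i\cup\beta$ \emph{realises} the context
$(\langle\alpha\rangle_i,Q,\langle\beta\rangle_i)$ at $i$. Every context $e$ is
realised. A subformula with scope $\dom e$ has the same value at $i$ under all
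placements realising $e$, as we see by exchanging first $\alpha$ and then
$\beta$. Also, if $(a,Q,b)$ is linked to $(a',Q',b')$, then a single placement
realises the former at $i$ and the latter at $i+1$, namely
$\alpha\cup Q@i\cup Q'@(i+1)\cup\beta'$ with $\alpha\in a$ and $\beta'\in b'$.

\emph{Assertions.} Call $e:\pm\psi$ \emph{correct at $i$} if its sign gives the
value of $\psi$ at $i$ under every placement realising $e$. Here $\hX$ and
$\hY$ are read as $\X$ and $\Y$, and for $+\hX(\psi_1\U\psi_2)$ we also require
$\psi_2$ to be false at $i$ under these placements.

We follow the frames and moves above, keeping all assertions correct. The
initial assertion is correct. At \Rule{Forecast}, we add all the correct
assertions that the rule permits. When expanding a correct assertion, we take
the first alternative if it is correct. If it is not, there is a second one and
it is correct, by the semantics and because the values of the operands depend
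only on the context. The rule \Rule{Step} produces correct assertions, because
linked contexts have a common realisation.

Correct assertions pass \Rule{Contradiction} and \Rule{Sync}, and they pass
\Rule{Yesterday} at position $0$. Suppose that a yesterday formula with operand
$\chi$ is correctly asserted in $e'$ at $i+1$, and that $e$ is linked to $e'$.
By the common realisation, the corresponding assertion $e:\pm\chi$ is correct
at $i$, so it was forecast. Thus \Rule{Yesterday} never rejects, and we obtain
an infinite path.

\emph{Eventualities.} We have $\delta_i>0$ whenever $\tau_{i+1}>\tau_i$, so
$\mathit{progress}$ is fulfilled infinitely often. Suppose that $(a,\psi)$,
with $\psi=\psi_1\U\psi_2$, is never fulfilled from position $i$ on. Take
$\alpha$ in the class numbered $a$ at $i$. Since $\fwd_j(a,\emptyset)=a$, the
placement $\alpha$ realises $(a,\emptyset,0)$ at every $j\ge i$, and
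$(a,\emptyset,0):+\hX\psi$ is correct there. So, under $\alpha$, the formula
$\psi$ holds at $i+1$ while $\psi_2$ fails at every $j\ge i$. This is
impossible.
\end{proof}

It remains to bound the width. Fix a position $i$, and put $l_d=g^d(i)$ and
$r_d=f^d(i)$, so that $\cdots\le l_1\le l_0=i=r_0\le r_1\le\cdots$. The
\emph{window} is the set of timestamps in $[\tau_{l_{2n}},\tau_{r_{2n}}]$. Each
application of $f$ or $g$ passes at most $C+1$ new timestamps, so the window
has at most $W=4n(C+1)+1$ elements. Note that $2^n(W+2)^n\le K$.

Timestamps below the window are \emph{early}, and those above it are
\emph{late}. An environment is early, late, non-early, or non-late if all its
values are. Let $d(\chi)<n$ be the depth of the subformula $\chi$ in $\phi$.
The \emph{probe} of a since $\chi$ is the position $l_{d(\chi)}$, and that of
an until $\chi$ is $r_{d(\chi)}$. The probe of a constraint is $i$; its value
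does not depend on the position.

The next lemma says that the values at the probes carry all the information
that crosses the window.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\psi$ be a subformula, and let $\xi,\xi'$ be environments on $\fv(\psi)$.
Let $\gamma$ range over environments on the variables quantified in $\psi$.
\begin{enumerate}
\item[(a)] Suppose that every constraint and every unguarded since in $\psi$
has the same value at its probe under $\xi\cup\gamma$ and $\xi'\cup\gamma$, for
all non-early $\gamma$. Then $\psi$ has the same value under $\xi$ and $\xi'$
at every $j\ge l_{d(\psi)}$.
\item[(b)] Suppose that every constraint and every unguarded until in $\psi$
has the same value at its probe under $\xi\cup\gamma$ and $\xi'\cup\gamma$, for
all non-late $\gamma$. Then $\psi$ has the same value under $\xi$ and $\xi'$ at
every $j\le r_{d(\psi)}$.
\end{enumerate}
\end{lemma}
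\begin{proof}
For~(a), we show by induction that each subformula $\chi$ of $\psi$, of depth
$d$, has the same value under $\xi\cup\gamma$ and $\xi'\cup\gamma$ at all
$j\ge l_d$, for all non-early $\gamma$. This is clear for letters and
constraints. In the other cases, the operands agree from $l_{d+1}\le l_d$ on.
That suffices for Boolean connectives, $\X$, and $\U$. It suffices for a
quantifier, because $\tau_j$ is not early. For $\Y$, either $j=0$ or
$j-1\ge g(j)\ge l_{d+1}$. For a guarded since, every witness is at least
$g(j)\ge l_{d+1}$, by Lemma~\ref{lem:anchor}(a). An unguarded since
$\chi=\chi_1\Si\chi_2$ agrees at $l_d$ by assumption, and hence at all later
positions, as $\chi$ is equivalent to $\chi_2\lor(\chi_1\land\Y\chi)$.
Part~(b) is symmetric, with $f$ in place of $g$.
\end{proof}

\begin{definition}[Keys]
Let $\alpha$ be an early environment, and let $\chi$ be a constraint or an
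unguarded since. The \emph{key} of $\alpha$ at $\chi$ is the function that maps
each non-early $\gamma$ on $\fv(\chi)\setminus\dom\alpha$ to the value of
$\chi$ at its probe under $\alpha\cup\gamma$. The key of a late environment at
a constraint or an unguarded until is defined in the same way, with non-late
$\gamma$. The \emph{keys on} a set of subformulae are the keys at those members
for which they are defined.
\end{definition}

Let $\psi$ be critical. A critical subformula $\chi$ of $\psi$ is
\emph{shallow for $\psi$} if $\fv(\chi)\subseteq\fv(\psi)$. This includes
$\psi$ itself. Let $\Deep(\psi)$ be the set of all other subformulae of $\psi$,
critical or not. The next lemma shows that each shallow subformula accounts for
a single bit, and not for a whole key.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\psi$ be critical, and let $\xi=\alpha\cup\mu\cup\beta$ and
$\xi'=\alpha'\cup\mu\cup\beta'$ be environments on $\fv(\psi)$. Here
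$\alpha,\alpha'$ are early with the same domain, $\mu$ takes values in the
window, and $\beta,\beta'$ are late. Suppose that $\alpha,\alpha'$ have the
same keys on $\Deep(\psi)$, that so do $\beta,\beta'$, and that each shallow
subformula has the same value at its probe under $\xi$ and $\xi'$. Then each
shallow subformula also has that value at its probe under
$\xi''=\alpha'\cup\mu\cup\beta$.
\end{lemma}
\begin{proof}
We use induction on the shallow subformula $\chi$. Let $d$ be its depth.

Suppose that $\chi$ is a since. The environments $\xi''$ and $\xi'$ differ only
in their late parts. We check the hypothesis of Lemma~\ref{lem:transfer}(b) for
each operand of $\chi$. Let $\eta$ be a constraint or an unguarded until in the
operand. If $\eta\in\Deep(\psi)$, the required equality holds because $\beta$
and $\beta'$ have the same key at $\eta$. Otherwise $\eta$ is shallow. Its
value then does not depend on $\gamma$, and the equality holds by the inductive
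hypothesis. So the operands agree under $\xi''$ and $\xi'$ at all positions up
to $r_{d+1}$, and therefore $\chi$ agrees at $l_d$.

If $\chi$ is an until, we compare $\xi''$ with $\xi$ instead. These differ only
in their early parts. In the same way, Lemma~\ref{lem:transfer}(a) shows that
the operands agree from $l_{d+1}$ on, so $\chi$ agrees at $r_d$.
\end{proof}

Call a set $\Sigma$ of subformulae \emph{saturated} if
$\Deep(\psi)\subseteq\Sigma$ for every critical $\psi\in\Sigma$. The set of all
subformulae of a given subformula is saturated. So is each set $\Deep(\psi)$.
Indeed, for a critical $\theta\in\Deep(\psi)$, every critical member of
$\Deep(\theta)$ has a free variable quantified inside $\theta$, and hence
inside $\psi$.

\begin{lemma}[Counting keys]\label{lem:count}
Let $\Sigma$ be saturated, let $A$ be a set of variables none of which is
quantified in a member of $\Sigma$, and let $h\ge0$. Suppose that every
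critical since in $\Sigma$ with a free variable in $A$ has height at most $h$.
Then the early environments with domain $A$ have at most $E_h$ distinct
families of keys on $\Sigma$. The same holds with until in place of since and
late in place of early.
\end{lemma}
\begin{proof}
We prove both statements by induction on $h$. The two are symmetric, so we
treat the first. List the constraints and unguarded sinces of $\Sigma$, with
subformulae first. For each such $\psi$, we bound the number of possible keys
of $\alpha$ at $\psi$ once its keys at the preceding members are fixed. If
$\fv(\psi)\cap A=\emptyset$, there is a single key. Assume otherwise.
\begin{enumerate}
\item If $\fv(\psi)\subseteq A$, the key is one truth value, so there are at
most two. This covers monodic sinces.
\item Let $\psi$ be a constraint between $x\in A$ and $y\notin A$. A non-early
value of $y$ is at least $\tau_{l_{2n}}>\alpha(x)$. So the key is determined by
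$[\tau_{l_{2n}}-\alpha(x)]$, and there are at most $C+M+1$ keys.
\item Let $\psi$ be a one-sided since of depth $d$, with $x\in\fv(\psi)\cap A$.
Then $\alpha(x)<\tau_{l_{2n}}\le\tau_{g^n(l_d)}$. By Lemma~\ref{lem:anchor}(b),
the key is constantly false.
\end{enumerate}
In these cases there are at most $K$ possibilities. If $h=0$, no other case
arises, and we obtain the bound $K^n=E_0$.

Now let $\psi$ be a critical since, so that $h\ge1$. Restrict $\alpha$ to
$\fv(\psi)$. As no variable of $A$ is quantified in $\psi$, this does not
change its keys inside $\psi$. Split each non-early environment on
$\fv(\psi)\setminus A$ as $\mu\cup\beta$, with $\mu$ in the window and $\beta$
late. Associate with it the triple consisting of
\begin{itemize}
\item the environment $\mu$,
\item the keys of $\beta$ on $\Deep(\psi)$, and
\item the values of the shallow subformulae at their probes under
$\alpha\cup\mu\cup\beta$.
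\end{itemize}
The \emph{spectrum} of $\alpha$ is the set of all these triples.

There are at most $(W+1)^n$ choices of $\mu$, and $\mu$ determines
$\dom\beta\subseteq\fv(\psi)$. A critical until in $\Deep(\psi)$ has a free
variable quantified inside $\psi$. If it also has one in $\dom\beta$, then it
can follow $\psi$ in a chain, so its height is at most $h-1$. By the inductive
hypothesis for $\Deep(\psi)$ and $\dom\beta$, there are at most $E_{h-1}$
choices for the second component. There are at most $2^n$ for the third. All
spectra are thus subsets of one set of at most $KE_{h-1}$ triples.

Suppose that $\alpha$ and $\alpha'$ have the same spectrum and the same keys on
$\Deep(\psi)$. Given $\mu\cup\beta$, there is $\beta'$ such that
$\mu\cup\beta'$ gives for $\alpha'$ the triple that $\mu\cup\beta$ gives for
$\alpha$. By Lemma~\ref{lem:exchange}, $\psi$ has the same value at its probe
under $\alpha\cup\mu\cup\beta$ and $\alpha'\cup\mu\cup\beta$. So $\alpha$ and
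$\alpha'$ have the same key at $\psi$. By saturation, the keys on $\Deep(\psi)$
are among those already fixed. This leaves at most $2^{KE_{h-1}}$ possibilities
at $\psi$.

The last number is at least $K$, and the list has at most $n$ members. The
total is therefore at most $2^{nKE_{h-1}}=E_h$.
\end{proof}

\begin{lemma}\label{lem:width}
Every timed state sequence has width at most $N_\phi$.
\end{lemma}
\begin{proof}
Let $k$ be the rank of $\phi$. For a placement $\alpha$ into $[0,i)$, record:
\begin{enumerate}
\item its profile $\pi_i(\alpha)$;
\item for each variable, whether it is undefined, early, or in the window, and
in the last case its timestamp;
\item for each subformula $\psi$, the keys on the subformulae of $\psi$ of the
early part of $\alpha$, restricted to $\fv(\psi)$.
\end{enumerate}
There are at most $K$ possibilities for each of the first two items. All
heights are at most $k-1$, so, given the second item, Lemma~\ref{lem:count}
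leaves at most $E_{k-1}^{\,n}$ for the third. Hence there are at most $N_\phi$
records.

Let $\alpha,\alpha'$ have the same record, and let $\psi$ and $\gamma$ be as in
the definition of past equivalence. Then $\gamma$ is non-early, and the
environments $\alpha\cup\gamma$ and $\alpha'\cup\gamma$ differ only in their
early parts, which have the same keys. By Lemma~\ref{lem:transfer}(a), they
give $\psi$ the same value at every $j\ge i$. So $\alpha$ and $\alpha'$ are
past-equivalent. Future classes are counted in the same way, using late parts
and Lemma~\ref{lem:transfer}(b), and omitting the profile.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\phi$ be the anchored form of any closed \TPTLP{} formula, and let
$N\ge N_\phi$. If $\phi$ is satisfiable, then $\Tab_N(\phi)$ has an accepted
branch.
\end{theorem}
\begin{proof}
A model has width at most $N$ by Lemma~\ref{lem:width}. By
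Lemma~\ref{lem:canonical} there is a pre-model, and thus a lasso.
Lemma~\ref{lem:prune} gives an accepted branch.
\end{proof}

\section{Complexity}\label{sec:complexity}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-\EXPSPACE{}
consists of the problems decidable in space $\exp_k(n^{O(1)})$.

\begin{lemma}\label{lem:upper}
For fixed $k\ge1$, whether $\Tab_{N_\phi}(\phi)$ has an accepted branch can be
decided in $k$-\EXPSPACE{} for $\phi$ of rank at most $k$.
\end{lemma}
\begin{proof}
Since $C,M\le2^n$, we have $K=2^{O(n^2)}$, and~\eqref{eq:N} gives
$N_\phi\le\exp_k(n^{O(1)})$. A frame has at most $2^nN_\phi^2$ contexts. So a
label, a move, and a set of eventualities can be stored, and an edge can be
guessed and checked, in space polynomial in $N_\phi$. An accepted branch gives
a lasso, and the converse is Lemma~\ref{lem:prune}. We guess a lasso edge by
edge, keeping only the current label, the label where the cycle starts, and the
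eventualities fulfilled since then. Savitch's theorem removes the
nondeterminism.
\end{proof}

The lower bound uses nested counters, a technique due to
Stockmeyer~\cite{Sto74}. We arrange it so that each level costs one quantifier
and one change of direction.

\begin{lemma}\label{lem:lower}
For fixed $k\ge1$, satisfiability is $k$-\EXPSPACE-hard for formulae whose
freeze depth and alternation depth are both at most $k$.
\end{lemma}
\begin{proof}
Take a deterministic one-tape machine for a problem in $k$-\EXPSPACE, and an
input. Choose $\ell\ge1$, polynomial in the length of the input, such that the
input and the computation fit in $\exp_k(\ell)-1$ cells. Put
$w_s=\exp_s(\ell)$. Our formula is the conjunction of the conditions below. The
first is $\G x.\X y.(y=x+1)$. It lets timestamps identify positions, so that
$\mathit{at}(x)=z.(z=x)$ holds only at the position stored in $x$.

\emph{Blocks.} A $0$-block is a position. For $s\ge1$, the $s$-blocks are
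obtained by grouping the $(s-1)$-blocks, from the origin, into consecutive runs
of $w_s$. The \emph{index} of an $s$-block is its place, counted from $0$, in
its $(s+1)$-block. Put $m_0=\top$. We will force the letter $m_s$, for
$1\le s\le k$, to mark the starts of the $s$-blocks. For $1\le s<k$, we will
force the values of a letter $c_s$ at the starts of the $w_s$ sub-blocks of an
$s$-block to spell its index, least significant bit first.

At the start of an $s$-block, the formula
\[
\mathit{all}_s(\theta)=(m_{s-1}\to\theta)\U\bigl((m_{s-1}\to\theta)\land\X m_s\bigr)
\]
says that $\theta$ holds at the start of each of its sub-blocks. Put
$\mathit{eq}^-_0(x)=\mathit{eq}^+_0(x)=z.(z\equiv_{2^\ell}x)$, and for
$1\le s<k$ put
\begin{align*}
\mathit{eq}^-_s(x)&=\mathit{all}_s\Bigl(y.\bigl(c_s\leftrightarrow
 \Once(m_{s-1}\land c_s\land\mathit{eq}^+_{s-1}(y)\land
 (\neg m_s\Si\mathit{at}(x)))\bigr)\Bigr),\\
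\mathit{eq}^+_s(x)&=\mathit{all}_s\Bigl(y.\bigl(c_s\leftrightarrow
 \F(\mathit{at}(x)\land\neg\mathit{all}_s(\neg(c_s\land
 \mathit{eq}^-_{s-1}(y))))\bigr)\Bigr).
\end{align*}
Assume that the letters of levels up to $s$ are as intended. Suppose that the
current position starts an $s$-block, and that $x$ starts an earlier one (for
$\mathit{eq}^-_s$) or a later one (for $\mathit{eq}^+_s$). By induction on $s$,
the formula holds iff the two blocks have the same index: it compares each bit
of the current block with the bit in the same place of the block of $x$. Hence,
for closed $\theta$, the formula
\[
\mathit{same}_s(\theta)=x.\X\bigl(\neg(m_s\land\mathit{eq}^-_s(x))\U
 (m_s\land\mathit{eq}^-_s(x)\land\theta)\bigr)
\]
says, at the start of an $s$-block, that $\theta$ holds at the start of the
next $s$-block with the same index.

The condition $x.\G(m_1\leftrightarrow\mathit{eq}^-_0(x))$ fixes $m_1$. For
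$1\le s<k$, let
$\mathit{low}_s=\neg m_s\land\Y(\neg m_s\Si(m_{s-1}\land\neg c_s))$, which says
that an earlier bit of the current $s$-block is zero. We require
\begin{gather*}
\mathit{all}_s(\neg c_s),\qquad
\G\bigl(m_{s-1}\to((c_s\leftrightarrow\mathit{same}_{s-1}(c_s))
 \leftrightarrow\mathit{low}_s)\bigr),\\
\G\bigl(m_{s+1}\leftrightarrow(m_s\land\mathit{all}_s(\neg c_s))\bigr).
\end{gather*}
These say that the first $s$-block spells $0$, that each $s$-block spells the
successor modulo $2^{w_s}=w_{s+1}$ of the previous one, and that $m_{s+1}$
marks those that spell $0$. By induction on $s$, they hold exactly when the
letters are as intended.

\emph{The computation.} Each $(k-1)$-block is a cell, and each $k$-block holds
a separator $\#$ followed by a configuration. We use one letter per symbol, and
require exactly one of them at each position. The symbol of a cell is read at
its start. Let halting configurations repeat. Then the next symbol of a cell is
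a function $\Delta(a,b,c)$ of its symbol $b$ and those of its two neighbours,
with $\Delta(a,\#,c)=\#$. Put
$\mathit{right}(\theta)=\X(\neg m_{k-1}\U(m_{k-1}\land\theta))$. For all
symbols $a,b,c$, we require
\[
\G\Bigl(m_{k-1}\land a\land\mathit{right}(b\land\mathit{right}(c))\to
 \mathit{right}\bigl(\mathit{same}_{k-1}(\Delta(a,b,c))\bigr)\Bigr).
\]
We also require $\G(m_k\to\#)$. The initial configuration is described by
nesting $\mathit{right}$ once for each input symbol, and once more for
$(m_{k-1}\to\mathit{blank})\U m_k$. Finally, we require that some cell
eventually holds an accepting state. The conjunction is satisfiable iff the
machine accepts.

\emph{Size and depth.} Each level of $\mathit{eq}$ multiplies the size by a
constant, so the formula has polynomial size for fixed $k$. Each level adds one
quantifier above an until or since. Starting from the until of
$\mathit{same}_s$, each level also adds one change of direction. So the
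occurrences of $\mathit{same}_s$, which lie only below future operators and
have $s\le k-1$, give freeze and alternation depth at most $k$. The only other
since is in $\mathit{low}_s$. It gives alternation depth $2$, and it occurs
only if $k\ge2$.
\end{proof}

\begin{theorem}[Complexity]
For every fixed $k\ge1$, satisfiability of closed \TPTLP{} formulae of rank at
most $k$, with constants in binary, is $k$-\EXPSPACE-complete. The same holds
for formulae of freeze depth at most $k$, and for formulae of alternation depth
at most $k$.
\end{theorem}
\begin{proof}
The upper bound for the rank follows from Lemmas~\ref{lem:anchor}
and~\ref{lem:upper} and Theorems~\ref{thm:sound} and~\ref{thm:complete}. By
Proposition~\ref{prop:rank}, it carries over to the other two measures, and
Lemma~\ref{lem:lower} gives the lower bound for all three.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

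Full \TPTLP{} over discrete time has a one-pass and tree-shaped tableau,
although it has no temporal shift operator. Once formulae carry names for the
past and future parts of their environments, the \Rule{Loop} and \Rule{Prune}
rules apply in their usual form. Counting the names gives tight space bounds at
every rank, and identifies an \EXPSPACE-complete fragment that contains both
\TPTL{} and \TPTLbP.

The space bounds are obtained by searching for a lasso. A depth-first traversal
that stores a whole branch may need more space. The \Rule{Step} rule also
guesses entire frames, so the system is not meant to be implemented as it
stands. Since it is sound for every $N$, it would be natural to create names
only when they are needed, and we leave the design of such a strategy open.

\end{document}
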